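# Detectability of labeled weighted automata over non-cancellative monoids: commutative weights and buffers

Claude

*Autonomous unpublished manuscript*

## Abstract

The observation of a labeled weighted automaton consists of labels and accumulated weights. The known constructions for verifying detectability compare increments instead. We show that they can give wrong answers when the monoid is not left cancellative. We then study the monoids $C\times B^k$, where $C$ is a finitely presented commutative monoid and $B$ is the bicyclic monoid, which records the level and the unmet demand of a buffer.

Firstly, strong detectability (SD), strong periodic detectability (SPD), and weak detectability (WD) are decidable for all $C$ and $k$. Secondly, when $C$ is fixed and $k$ is part of the input, WD is Ackermann-complete, and so are SD and SPD for divergence-free automata. Thirdly, weak periodic detectability (WPD) is undecidable for every $k\ge3$. It is decidable for $k\le1$, and for $k=2$ if the automaton is divergence-free. All lower bounds hold for deterministic, deadlock-free automata in which every event is observable.

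## 1 Introduction

### 1.1 Background and motivation

Detectability asks whether the current state of a partially observed system can be recovered from its outputs. Zhang [1] formulated SD, SPD, WD, and WPD for automata whose transitions carry weights in a monoid. Each observable event reveals its label and the product of all weights so far. If weights are durations, the duration between two observations is found by subtraction. In other monoids, the past can absorb the difference between two increments.

**Example 1.** A store starts empty. A delivery $\mathsf p$ adds one item. A request $\mathsf t$ removes one item if there is one, and is logged as unmet otherwise. At every observable event, the store reports the number of unmet requests and its level.

Suppose the system either does nothing or performs $\mathsf{tp}$. At a positive level, the two choices produce the same report. At level zero, they produce different reports. Hence whether two transitions can be told apart depends on an unbounded counter.

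The reports in Example 1 are the elements of the bicyclic monoid. Saturation of this kind also occurs in the motivating example of [1], where a bounded energy level is stored in the finite state. We ask: **which notions of detectability remain decidable when weights cannot be cancelled?** We study this question for arbitrary commutative quantities, such as elapsed times, peak values, and capped costs, combined with any number of buffers.

### 1.2 Literature review

The four notions originate in finite-state automata [2]. There, under the usual deadlock-freeness and divergence-freeness assumptions, the strong notions are NL-complete [3] and the weak notions are PSPACE-complete [4]. For labeled Petri nets, SD is decidable under such assumptions and WD is undecidable [5]. For labeled timed automata, SD is decidable and both weak notions are undecidable [1, 6].

Over $(\mathbb Q^l,+)$, all four notions are decidable, SD is coNP-complete, and the strong notions are verifiable in polynomial time if all events are observable [1]. The related work on diagnosability over dioids [7] also uses cancellation. We know of no earlier decision procedure for these notions over infinite non-cancellative monoids.

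Our proofs draw on the theory of counter systems.

- Buffers follow the monus semantics of Baumann, Madnani, Mazowiecki, and Zetzsche [8], who also use the suffix sums of Section 3.4.
- The saturation algorithms come from well-structured transition systems [9]. Lemma 3 is the method of Blondin, Finkel, and McKenzie [10].
- The lower bounds adapt the budget technique for lossy counters [11] and Schnoebelen's weak computations [12]. Counters with incrementing errors are studied in [13].
- A threshold between two and three counters is also known for boundedness of reset nets [14].

### 1.3 Contributions of the paper

1. The equivalent conditions of [1] are stated for arbitrary monoids. We show that they need left cancellation (Proposition 1); this issue does not arise over $\mathbb Q^l$. We give replacements for $C\times B^k$ (Theorem 1).
2. We prove that SD, SPD, and WD are decidable, with $C$ and $k$ part of the input (Theorems 2 and 3).
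3. For fixed $C$, we prove Ackermann-completeness of WD, and of SD and SPD for divergence-free automata (Theorems 2, 3, 5, and 6).
4. For divergence-free automata, we prove that WPD is decidable exactly when $k\le2$. For $k\le1$, no assumption on the automaton is needed (Theorems 4 and 6).

In particular, WD and WPD have different decidability status over three buffers. In finite-state automata, in automata over $\mathbb Q^l$, and in timed automata, they have the same status.

| Monoid $C\times B^k$ | SD, SPD | WD | WPD |
|---|---|---|---|
| $k\le1$ | decidable | decidable | decidable |
| $k=2$ | decidable | decidable | decidable if divergence-free |
| $k\ge3$ | decidable | decidable | undecidable |
| $C$ fixed, $k$ in the input | ACK-hard; complete if divergence-free | ACK-complete | undecidable |

*Table 1. Results of this paper. ACK is the class of Ackermannian problems.*

## 2 Preliminaries

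### 2.1 Notation

We write $a\ominus b=\max(a-b,0)$. Operations on vectors are componentwise. For finite $S$, order $S\times\mathbb N^k$ by $(s,j)\le(s',j')$ if $s=s'$ and $j\le j'$. We call $s$ the *control state*.

The downward closure of a set $V$ is ${\downarrow}V$. An *ideal* is a set $\{(s,j):j\le J\}$ with $J\in(\mathbb N\cup\{\omega\})^k$. Every downward-closed set is a finite union of ideals. A sequence is *bad* if no term is less than or equal to a later term. By Dickson's lemma, bad sequences of vectors or ideals are finite.

A transition system on $S\times\mathbb N^k$ is *upward compatible* if $a\to b$ and $a\le a'$ imply $a'\to b'$ for some $b'\ge b$. It is *downward compatible* if the same holds with both inequalities reversed. The set of successors of $V$ is $\mathrm{Post}(V)$.

ACK is the class $\mathbf F_\omega$ of [15], with primitive recursive reductions. It is closed under complement.

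### 2.2 The monoids

The bicyclic monoid $B$ is $\mathbb N^2$ with the product
$$(u,j)(i,c)=\bigl(u+(i\ominus j),\ (j\ominus i)+c\bigr).$$
It is generated by $\mathsf p=(0,1)$ and $\mathsf t=(1,0)$, and $(i,c)=\mathsf t^i\mathsf p^c$. In $B^k$, the generators of the $l$-th factor are $\mathsf p_l$ and $\mathsf t_l$.

Let $C=\mathbb N^d/{\sim}$, where the congruence $\sim$ is given by finitely many generating pairs. Weights in $\mathfrak M=C\times B^k$ are given by *codes* $(x,i,c)\in\mathbb N^d\times\mathbb N^k\times\mathbb N^k$. Codes are multiplied by adding their first components and multiplying the others in $B^k$. Finitely many weights in $\mathbb Q^l$ lie in a copy of $\mathbb Z^l$, so rational weights are covered.

### 2.3 Counter systems and known results

A *machine* has a finite control graph, an initial state, and counters that start at zero. Each edge carries one instruction:

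- $\mathrm{put}(v)$ adds one to $v$;
- $\mathrm{take}(v)$ replaces $v$ by $v\ominus1$;
- $\mathrm{pos}(v)$ is executable only if $v>0$;
- $\mathrm{zero}(v)$ is executable only if $v=0$.

A *pos-machine* has no zero instruction. A *zero-machine* has no pos instruction, and is therefore downward compatible. Some control states may be *marked*. An infinite run is *prompt* if it visits marked states infinitely often, with bounded gaps.

A *Minsky machine* has two counters, increments, decrements that block at zero, and zero tests. Its halting problem from zero counters is undecidable.

Consider a vector addition system with states (VASS) with some designated counters. Take its runs from zero that end in a final state with all other counters zero. The final values of the designated counters form a *Petri set*. Petri sets include the Presburger sets. They are effectively closed under union, intersection, product, and projection, by running VASS on disjoint counters and comparing outputs through simultaneous decrements.

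**Fact 1** [16, 17, 18]. Every congruence on $\mathbb N^d$ is finitely generated. A Presburger formula defining it is computable from generating pairs.

**Fact 2** [19]. The subword closure of a VASS reachability language is effectively regular. Hence the downward closure of a Petri set is effectively Presburger: empty the designated counters while emitting letters, and apply Parikh's theorem.

**Fact 3** [20]. The reachability relation of a two-dimensional VASS is effectively Presburger.

**Fact 4** [21]. If the $n$-th term of a bad sequence in $S\times\mathbb N^k$ has entries at most $(n+1)H$, then its length is bounded by an Ackermannian function of $|S|+k+H$.

**Fact 5** [12]. Control-state reachability is ACK-hard for lossy counter machines, whose counters may decrease spontaneously.

### 2.4 Labeled weighted automata and detectability

An automaton $\mathcal A$ over $\mathfrak M$ has a finite state set $Q$, initial states, and finitely many transitions. Each transition has an event and a weight. Each event is unobservable or has a label. As in [1], initial weights are $\mathbf1$.

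A state is *live* if an infinite path starts there, and *divergent* if an infinite unobservable path starts there. The automaton is *divergence-free* if no reachable state is divergent. It is *deterministic* if it has one initial state and a state and an event determine at most one transition. We discard unreachable states.

The *observation* of a path lists, for each observable transition, its label and the product of the weights up to and including it. A *step* is a path consisting of unobservable transitions, one observable transition, and then unobservable transitions of weight $\mathbf1$.

The estimate $\mathcal M(\epsilon)$ consists of the states reachable from an initial state through unobservable transitions of weight $\mathbf1$. Let $m$ be the last weight in an observation $\gamma$, with $m=\mathbf 1$ if $\gamma$ is empty. The current-state estimate of [1] satisfies
$$\mathcal M(\gamma(\sigma,m'))=\{q':\text{a step with label }\sigma\text{ and weight }b\text{ leads from }\mathcal M(\gamma)\text{ to }q',\text{ and }mb=m'\}.\tag{1}$$

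For an infinite path from an initial state, let $X_0,X_1,\dots$ be the estimates of the prefixes of its observation. This sequence may be finite. The path is *$t$-settled* if every $X_n$ with $n\ge t$ is a singleton. It is *$t$-periodic* if, for every index $n$, there is an index $n'$ with $n\le n'<n+t$ such that $X_{n'}$ is a singleton.

**Definition 1** [1]. The automaton is SD (respectively, SPD) if, for some $t$, every infinite path from an initial state is $t$-settled (respectively, $t$-periodic). It is WD (respectively, WPD) if it has no such path, or if some such path is $t$-settled (respectively, $t$-periodic) for some $t$.

## 3 Main results

### 3.1 The memory of an accumulated weight

The self-composition, observer, and detector of [1] synchronize steps of equal weight. By (1), the required condition is $mb=mb'$ rather than $b=b'$.

**Proposition 1.** Suppose that a monoid has elements $m,b,b'$, none of them a zero, with $mb=mb'$ and $b\ne b'$. Then some four-state automaton over it has none of the four properties, although the equivalent conditions of [1] assign it all four.

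*Proof.* Take a transition from the initial state $q_0$ to $q_1$ of weight $m$. Add transitions $q_1\to f$ and $q_1\to f'$ of weights $b$ and $b'$, and self-loops of weight $\mathbf1$ at $f$ and $f'$. Give all transitions the same label.

From the second observation on, every estimate is $\{f,f'\}$. However, since $b\ne b'$, the self-composition of [1] reaches only diagonal pairs, and its observer and detector reach only singletons. ∎

We next identify the part of the past that matters in $C\times B^k$.

**Lemma 1.** One can compute $\theta\in\mathbb N$ such that, for all $g,x,y\in\mathbb N^d$,
$$g+x\sim g+y\iff\min(g,\theta)+x\sim\min(g,\theta)+y.$$

*Proof.* For each unit vector $e_l$, the congruences
$$\rho_{l,n}=\{(x,y):ne_l+x\sim ne_l+y\}$$
increase with $n$. Their union is finitely generated, so the chain stabilizes. By Fact 1, we can search for $\theta$ with $\rho_{l,\theta}=\rho_{l,\theta+1}$ for all $l$. Whenever $g_l>\theta$, this equality lets us cancel $e_l$ from $g+x\sim g+y$. Repeating this gives one implication. The other holds because $\sim$ is a congruence. ∎

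The *memory* of a code $(g,u,j)$ is $z=(\bar g,j)$, where $\bar g=\min(g,\theta)$. We call $j$ its *level*. For codes $b=(x,i,c)$ and $b'=(x',i',c')$, define
$$z\cdot b=\bigl(\min(\bar g+x,\theta),\ (j\ominus i)+c\bigr).$$
Write $b\equiv_z b'$ if
$$\bar g+x\sim\bar g+x',\qquad c-i=c'-i',\qquad\max(i,j)=\max(i',j).\tag{2}$$

Lemma 1 and the product rule of $B$ give two properties.

- **(M1)** If a code $m$ has memory $z$, then $mb$ has memory $z\cdot b$. Moreover, $mb=mb'$ in $\mathfrak M$ exactly when $b\equiv_z b'$.
- **(M2)** If $z\le z'$, meaning equal $\bar g$ and a level at least as large, then $z\cdot b\le z'\cdot b$. Moreover, $b\equiv_z b'$ implies $b\equiv_{z'}b'$.

Thus fuller buffers can only hide more differences.

### 3.2 The definitions of self-composition, detector, and observer

We define three transition systems. In each, everything except the level belongs to the finite control. The memory of the identity code is denoted by $0$.

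**Definition 2.** The *self-composition* $\mathcal T$ has configurations $(p,q,z)$. It starts at $(p,q,0)$ with $p,q\in\mathcal M(\epsilon)$. It moves to $(p',q',z\cdot b)$ if there are equally labeled steps $p\to p'$ and $q\to q'$ whose codes satisfy $b\equiv_z b'$.

**Definition 3.** The *detector* $\mathcal D$ has configurations $(Y,z)$ with $Y\subseteq Q$ and $1\le|Y|\le2$. It moves to $(\{p',q'\},z')$ if $p'\ne q'$ and $\mathcal T$ moves from $(p,q,z)$ to $(p',q',z')$ for some $p,q\in Y$. Its initial configurations are of two kinds:

- $(Y,0)$ with $Y\subseteq\mathcal M(\epsilon)$;
- $(\{q\},z)$, where some sequence of steps from $\mathcal M(\epsilon)$ ends in $q$ with memory $z$.

**Definition 4.** The *observer* $\mathcal O$ has configurations $(q,X,z)$ with $q\in X\subseteq Q$. It starts at $(q,\mathcal M(\epsilon),0)$. A move chooses a step $q\to q'$, with label $\sigma$ and code $b$, and leads to $(q',X',z\cdot b)$. Here $X'$ may be any set containing the ends of all steps from $X$ with label $\sigma$ and code $b'\equiv_z b$. A configuration is *marked* if $|X|=1$.

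By (M2), $\mathcal T$ and $\mathcal D$ are upward compatible and $\mathcal O$ is downward compatible. For $k=0$, all three are finite.

### 3.3 Equivalent conditions for detectability

**Theorem 1.** Let $\mathcal A$ be an automaton over $C\times B^k$.

(a) SD fails if and only if $\mathcal T$ has arbitrarily long runs ending in configurations $(p,q,z)$ with $p\ne q$ and $p$ live.

(b) SPD fails if and only if $\mathcal T$ reaches some $(p,q,z)$ with $p\ne q$ and $p$ divergent, or $\mathcal D$ has arbitrarily long runs.

(c) WD holds if and only if no state is live, or some state is divergent, or $\mathcal O$ has an infinite run that is eventually always marked.

(d) WPD holds if and only if no state is live, or $\mathcal O$ reaches some $(q,\{q\},z)$ with $q$ divergent, or $\mathcal O$ has a prompt run.

*Proof.* By (1) and (M1), $\mathcal T$ reaches the pair $(p,q)$ in $n$ moves exactly when $p,q\in\mathcal M(\gamma)$ for some observation $\gamma$ of length $n$. Furthermore, $\gamma$ is a prefix of the observation of an infinite path exactly when $\mathcal M(\gamma)$ contains a live state. It is the whole observation of an infinite path exactly when $\mathcal M(\gamma)$ contains a divergent state. This proves (a).

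For (b), SPD fails exactly when one of the following holds:

- some infinite path has a last estimate that is not a singleton;
- infinite paths have arbitrarily many consecutive non-singleton estimates.

The first alternative is the stated condition on $\mathcal T$. In the second, we may equally use finite paths. Indeed, a path with $t+|Q|$ such estimates repeats a state at two of the last $|Q|+1$ observation times. It can therefore be made infinite while keeping the first $t$ of these estimates.

Along a run of $\mathcal D$, each $Y$ is contained in the estimate of the corresponding observation, and $z$ is the memory of a code of its last weight. So a run of length $t$ yields $t$ consecutive non-singleton estimates.

Conversely, extend a stretch of non-singleton estimates to the left. We obtain $X_a,\dots,X_n$, where $X_{a+1},\dots,X_n$ are not singletons and either $a=0$ or $|X_a|=1$. Choose a two-element set $Y_n\subseteq X_n$. Going backwards, choose $Y_r\subseteq X_r$ to contain the origins of two steps that put the elements of $Y_{r+1}$ into $X_{r+1}$. We can take $|Y_r|=2$ for $r>a$, and $|Y_a|\le2$. By (M1), these sets form a run of $\mathcal D$ from an initial configuration.

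For (c) and (d), every sequence of steps from $\mathcal M(\epsilon)$ gives a run of $\mathcal O$ whose sets are its exact estimates. Conversely, the sets along any run of $\mathcal O$ contain the estimates of the chosen path, which are nonempty. This handles paths with infinite observations. A path with a finite observation is $t$-settled for large $t$. It is $t$-periodic for some $t$ exactly when its last estimate is a singleton. ∎

### 3.4 Verification of strong detectability and strong periodic detectability

Unobservable cycles produce infinitely many steps, so we first describe their codes.

**Lemma 2.** The codes of a regular set of paths effectively form a Petri set. They effectively form a Presburger set if $k\le1$, or if $k=2$ and $d=0$.

*Proof.* Expand the weights of each buffer into letters $\mathsf t$ and $\mathsf p$. The resulting word has weight $(i,c)$ exactly when a counter that starts at $i$, and uses exact subtraction,

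- stays nonnegative,
- is zero at some moment, and
- ends at $c$.

A VASS checks this with two counters per buffer. It uses the first until a guessed moment and then leaves it untouched, so the final condition checks that it was zero. Afterwards it uses the second. Further counters record $i$ and the first component of the code.

For $k\le1$, a one-counter automaton with zero tests can read $i$ special letters, the path, and $c$ further special letters, and check these conditions. Parikh's theorem applies. For $k=2$ and $d=0$, split the path at the two moments when the counters are zero, and apply Fact 3 to the three parts. ∎

**Lemma 3.** Consider an upward compatible system on $S\times\mathbb N^k$ for which ${\downarrow}\mathrm{Post}(J)$ is computable for every ideal $J$. Given a finite union $I$ of ideals and $F\subseteq S$, one can decide

(i) whether some run from $I$ ends with control state in $F$;

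(ii) whether arbitrarily long runs from $I$ do so.

*Proof.* For (i), compute the sets ${\downarrow}\mathrm{Post}^n(I)$ and look for a control state in $F$. In parallel, enumerate finite unions of ideals and look for one that contains $I$, is closed under moves, and avoids $F$. If $F$ is unreachable, the downward closure of the reachable set is such a union. So one search terminates.

For (ii), build a forest whose roots are the ideals of $I$. The children of $J$ are the ideals of ${\downarrow}\mathrm{Post}(J)$. Using (i), discard every ideal from which $F$ cannot be reached. Stop a branch when an ideal contains one of its ancestors. The forest is finite by the lemmas of Dickson and König.

If no branch is stopped in this way, every run ending in $F$ is covered by a branch, so such runs have bounded length. Otherwise, some retained ideal $J$ satisfies $J\subseteq{\downarrow}\mathrm{Post}^r(J)$ with $r\ge1$. Upward compatibility gives $J\subseteq{\downarrow}\mathrm{Post}^{nr}(J)$ for every $n$. Every element of $J$ lies below a configuration reachable from $I$, and some element of $J$ can reach $F$. Hence arbitrarily long runs end in $F$. ∎

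**Theorem 2.** SD and SPD are decidable for automata over $C\times B^k$, with $C$ and $k$ part of the input. For fixed $C$ and divergence-free automata, both problems are in ACK.

*Proof.* The steps with given ends and label form a regular set of paths, and (2) is a Presburger condition. By Lemma 2, the successors of an ideal in $\mathcal T$ or $\mathcal D$ form a Petri set for each control state. Fact 2 computes their downward closure.

By upward compatibility, we may replace the initial sets by their downward closures. Only that of $\mathcal D$ needs an argument. Starting from zero, the level of a buffer after a word in $\mathsf p,\mathsf t$ is the maximum net effect of a suffix of the word, including the empty suffix. Thus the level is at least $v\in\mathbb N^k$ exactly when there are $k$ cut points such that the suffix after the $l$-th has net effect at least $v_l$ on buffer $l$.

Enumerate the order of the cut points and the states at them, and apply Parikh's theorem to the resulting parts. Their Parikh images also determine $\bar g$. For fixed $C$, this computes the initial ideals in elementary time. Theorem 1 and Lemma 3 now give decidability.

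Suppose that $C$ is fixed and $\mathcal A$ is divergence-free. There are at most exponentially many steps. Let $H$ bound the entries of their codes and the finite entries of the initial ideals; it is elementary in the input size. Each move has a guard $j\ge v$ and an update $j\mapsto(j\ominus i)+c$, with all constants at most $H$.

Replace procedure (i) by backward saturation, which computes the upward-closed set of configurations that can reach $F$. After $n$ rounds, its minimal elements have entries at most $(n+1)H$. Choosing a new minimal element in each round gives a bad sequence, so Fact 4 bounds the number of rounds.

In procedure (ii), compute children by applying the finitely many moves to the vector defining the ideal. Entries equal to $\omega$ remain so, and the others grow by at most $H$ per move. Fact 4 therefore also bounds the depth of the forest. Both procedures run in Ackermannian time. ∎

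### 3.5 Verification of weak detectability

**Theorem 3.** WD is decidable for automata over $C\times B^k$, with $C$ and $k$ part of the input. For fixed $C$, it is in ACK.

*Proof.* By Theorem 1(c), we may assume that $\mathcal A$ is divergence-free. Then $\mathcal O$ is given by finitely many guarded updates $j\mapsto(j\ominus i)+c$. By (2), the complement of each guard is a finite union of sets $\{j:j\ge v\}$. Let $H$ bound all these constants.

Let $W_n$ consist of the configurations from which there is a run of $n$ moves using only marked configurations. These sets are computable, downward-closed, and decreasing. They stabilize at a set $W$, which consists of the configurations having an infinite, always marked run.

Let $R_n$ be the upward closure of the configurations reachable in at most $n$ moves. By downward compatibility, $R_{n+1}$ is obtained by adding the upward closure of the successors of the minimal elements of $R_n$. These sets stabilize at the upward closure $R$ of the reachable set.

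Since $W$ is downward-closed, it contains a reachable configuration exactly when $R\cap W\ne\emptyset$. This decides the last condition in Theorem 1(c).

The minimal elements of $R_n$ have entries at most $nH$. Those of the complement of $W_n$ have entries at most $(n+1)H$. To see this, note that a preimage under an update raises the bound by at most $H$, whereas unions and intersections do not raise it. Fact 4 bounds both iterations. ∎

### 3.6 Verification of weak periodic detectability with at most two buffers

We first solve a one-dimensional problem. Consider a finite directed multigraph with an initial node $v_0$ and some marked edges. Each edge $e$ carries a nondecreasing Presburger-definable function $f_e:\mathbb N\to\mathbb N\cup\{\infty\}$. The edge is *total* if $f_e$ never takes the value $\infty$.

For a walk $w$, let $f_w$ apply these functions in order, with $f_e(\infty)=\infty$. Let $\mu(v)$ be the minimum of $f_w(0)$ over walks from $v_0$ to $v$. A *loop* is a closed walk $w$ at a node $v$ that contains a marked edge, together with an integer $n\ge\mu(v)$ such that $f_w(n)\le n$.

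**Lemma 4.** The function $\mu$ is computable, and the existence of a loop is decidable.

*Proof.* Start with $\mu(v_0)=0$ and all other values $\infty$. Repeatedly replace $\mu(v')$ by $\min(\mu(v'),f_e(\mu(v)))$ for edges $e:v\to v'$. Values only decrease, so this terminates, and it computes $\mu$. Delete the nodes with $\mu=\infty$. The same iteration, with a flag recording a marked edge, decides whether a loop starts at a given pair $(v,n)$.

The condition $n\ge\mu(v)$ is preserved along edges. By iterating a loop until its value stops decreasing, we may assume that $f_w(n)=n$. Such a loop can be started at any of its points. It therefore suffices either to find a loop, or to compute $N$ such that every loop of this form visits a value below $N$.

A Presburger function is eventually affine on residue classes, and monotonicity forces these affine functions to have the same slope. So we can compute $N_0$, a period $P$, and rational *slopes* $\alpha_e\ge0$ such that, for $n\ge N_0$,
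$$f_e(n+P)=f_e(n)+\alpha_eP\quad\text{if }e\text{ is total},\qquad f_e(n)=\infty\quad\text{otherwise}.$$
A loop staying above $N_0$ lies in one strongly connected component of the graph of total edges. Consider each such component that contains a marked edge. The slope of a walk is the product of the slopes of its edges.

*Case 1: some cycle has slope below one.* Repeating it sufficiently often gives a marked closed walk $w$ of slope below one. Then $f_w(n)\le n$ for large $n$, so a loop exists.

*Case 2: every cycle has slope at least one.* All slopes in the component are then positive. Let $\phi(v)$ be the least slope of a walk in the component from a fixed root to $v$. Define the *height* of $(v,n)$ as $n/\phi(v)$. An edge $e:v\to v'$ sends height $h$ to $\lambda_eh+O(1)$, with a computable error bound, where
$$\lambda_e=\alpha_e\phi(v)/\phi(v')\ge1.$$
Call $e$ *tight* if $\lambda_e=1$.

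Choose $K$ such that every $K\phi(v)$ is a positive multiple of $P$. For a tight edge and $n\ge N_0$,
$$f_e(n+K\phi(v))=f_e(n)+K\phi(v').$$
Hence the tight edges induce a finite graph $\Gamma$ on the classes $(v,n\bmod K\phi(v))$. Give each edge of $\Gamma$ the change of height as its cost. There are three subcases, distinguishable by shortest-path computations.

1. Suppose that $\Gamma$ has a negative cycle $u$ at a class of $v$. Then $f_u(n)=n-r$ for all large $n$ in that class, where $r$ is a positive multiple of $K\phi(v)$. Fix such an $n\ge\mu(v)$ and a marked closed walk $w$ at $v$ in the component. Choose $a$ with $f_w(n)\le n+ar$. By monotonicity, $f_{wu^a}(n)\le n$, so a loop exists.

2. Suppose that $\Gamma$ has no negative cycle but has a marked closed walk of cost zero. This walk is a loop for large values in its class.

3. Otherwise, compute $D$ such that every walk in $\Gamma$ has cost at least $-D$. Choose $N\ge N_0$ such that every non-tight edge, taken at a value at least $N$, raises the height by more than $D$. Consider a loop with $f_w(n)=n$ in this component whose values are all at least $N$. It cannot be entirely tight, by the assumptions on $\Gamma$. Split it cyclically into non-tight edges, each followed by a tight walk. Every part raises the height, which is a contradiction.

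If no component yields a loop, take the largest of $N_0$ and these bounds $N$, and test the finitely many smaller starting values. ∎

**Theorem 4.** WPD is decidable over $C\times B^k$ if $k\le1$, and also if $k=2$ and the automaton is divergence-free.

*Proof.* We use Theorem 1(d). Adding a new initial control state, we may assume that $\mathcal O$ has one initial configuration.

**At most one buffer.** Add an unused buffer if $k=0$. By Lemma 2, the move relation of $\mathcal O$ is Presburger. Take its control states as nodes. For each ordered pair $e$ of nodes, let $f_e(n)$ be the least level reachable from level $n$ in one move between them. This function is nondecreasing by downward compatibility. Mark $e$ if its target is marked.

The function $\mu$ decides control-state reachability. Moreover, a prompt run exists exactly when there is a loop, or a marked closed walk of total edges at a node with finite $\mu$.

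Indeed, either kind of walk can be repeated forever. Conversely, if a prompt run eventually uses only total edges, it gives a marked closed walk of total edges. Otherwise, it uses some non-total edge infinitely often, necessarily from a bounded set of levels. Then a configuration recurs with a marked visit in between, which gives a loop. Lemma 4 decides this case.

**Two buffers, divergence-free.** We first turn $\mathcal O$ into a zero-machine. Each of its guards is a finite union of conditions "$j_l\le r_l$ for all $l\in Z$". For each $l\in Z$, guess $r\le r_l$ and execute
$$\mathrm{take}(l)^r;\quad\mathrm{zero}(l);\quad\mathrm{put}(l)^r.$$
Then perform the update, leaving intermediate states unmarked. The displayed sequence passes exactly when $j_l\le r$, and it sets the level to $r$. The exact level can be guessed, and a larger guess cannot help. Thus the existence of a prompt run is preserved.

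Take as nodes the pairs $v=(s,l)$ of a control state and a counter. The pair $(v,n)$ represents the configuration at $s$ in which counter $l$ is zero and the other counter is $n$. The initial configuration has this form.

Between $v$ and $v'=(s',l')$, put an unmarked and a marked edge. Let $f_e(n)$ be the least $n'$ such that $(v',n')$ is reached from $(v,n)$ by a run whose only test is its last instruction, $\mathrm{zero}(l')$. For the marked edge, also require that the run enter a marked state. These functions are nondecreasing, and they are Presburger by Lemma 2.

We claim that a prompt run exists exactly when one of the following holds.

1. A reachable control state lies on a test-free closed walk through a marked state.
2. For some $l$, there is a marked closed walk whose nodes all have the form $(s,l)$ and finite $\mu$, and whose edges satisfy $f_e(0)<\infty$.
3. There is a loop.

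Each condition supplies an instruction sequence that can be repeated forever. For condition 2, the sequence tests only counter $l$ and returns it to zero, regardless of the other counter. For condition 3, use downward compatibility.

Conversely, take a prompt run. If it has arbitrarily long test-free stretches, the pigeonhole principle gives condition 1. Otherwise, its tests occur with bounded gaps. If both counters are bounded, a configuration just after a test recurs with a marked visit in between, which gives condition 3. If a counter is unbounded, there are arbitrarily long stretches in which it is positive, and hence untested. These contain arbitrarily many tests of the other counter separated by marked visits, which gives condition 2.

All three conditions are decidable by Lemma 4 and the forward saturation in the proof of Theorem 3. ∎

### 3.7 The lower bounds

All constructions below use the identity in the factor $C$. Every transition has its own observable event, so the automata are deterministic and divergence-free. They are also deadlock-free.

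**Theorem 5.** For every fixed $C$, with $k$ part of the input, SD and SPD are ACK-hard. This holds for deterministic, deadlock-free automata in which every event is observable.

*Proof.* **From pos-machines to automata.** Given a pos-machine $G$, take two copies of its control graph, and use the edges of $G$ as labels. In both copies, $\mathrm{put}(l)$ and $\mathrm{take}(l)$ have weights $\mathsf p_l$ and $\mathsf t_l$. The instruction $\mathrm{pos}(l)$ has weight $\mathbf1$ in the first copy and $\mathsf t_l\mathsf p_l$ in the second.

A new initial state enters both copies through equally labeled transitions of weight $\mathbf1$. Every state can move to a common sink with a fresh label and weight $\mathbf 1$, and the sink has a self-loop.

By (2), both copies remain in the estimate exactly as long as the labels describe a run of $G$. All other estimates are singletons. Thus SD and SPD are each equivalent to boundedness of the lengths of the runs of $G$. By König's lemma, this means that $G$ has no infinite run.

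**A hard problem.** Put $F_0(x)=x+1$ and $F_{l+1}(x)=F_l^x(x)$, where the exponent denotes iteration. Given a Minsky machine $\mathcal N$ and $n\ge2$, it is ACK-hard to distinguish halting within $F_n(n)/2$ steps from not halting at all. This follows from the definition of ACK [15], because Minsky machines simulate Turing machines with elementary overhead.

We build a pos-machine that has an infinite run in the first case and none in the second. Abbreviate "$\mathrm{pos}(v);\mathrm{take}(v)$" to $\mathrm{dec}(v)$. A star denotes any number of repetitions.

**First phase.** Set $a_n=1$ and $x=n$. Repeatedly execute one of the following rules:
$$\mathrm{dec}(a_0);\ \mathrm{put}(x),$$
or, for $1\le l\le n$,
$$\mathrm{dec}(a_l);\ \bigl(\mathrm{dec}(x);\mathrm{put}(x');\mathrm{put}(a_{l-1})\bigr)^*;\ \bigl(\mathrm{dec}(x');\mathrm{put}(x)\bigr)^*.$$
Between rules, the machine may enter the second phase.

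Each inner loop terminates, and each rule decreases $(a_n,\dots,a_0)$ lexicographically. So no infinite run stays in this phase. If we always choose the least $l$ with $a_l>0$ and run the loops to exhaustion, then
$$F_n^{a_n}\circ\cdots\circ F_0^{a_0}(x)$$
is invariant. Hence the phase can end with $x=F_n(n)$.

**Second phase.** Simulate $\mathcal N$ on counters $y_1,y_2$, using $y_3$ as a clock. Precede each simulated instruction by $\mathrm{dec}(x);\mathrm{put}(y_3)$, and translate it as follows.

| Instruction of $\mathcal N$ | Simulation |
|---|---|
| increment $y$ | $\mathrm{dec}(x);\mathrm{put}(y)$ |
| decrement $y$ | $\mathrm{dec}(y);\mathrm{put}(x)$ |
| test $y=0$ | $\mathrm{take}(y)$ |

At the halting state, execute $\bigl(\mathrm{dec}(y_r);\mathrm{put}(x)\bigr)^*;\mathrm{take}(y_r)$ for $r=1,2,3$. Then begin a new *round* at the initial state of $\mathcal N$.

Between these blocks, the sum $x+y_1+y_2+y_3$ never increases. It decreases exactly when a take outside a dec is executed on a positive counter. Each round is finite, because $y_3$ grows with each simulated instruction and is bounded by the sum.

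An infinite run therefore has infinitely many rounds, and eventually the sum is constant. After a further complete round, the counters $y_r$ are zero, and the next round faithfully simulates a halting computation. Conversely, if $\mathcal N$ halts in $T\le F_n(n)/2$ steps, the budget $x=F_n(n)$ suffices to repeat that computation forever. ∎

**Remark 1.** The uniform bound $t$ in SD is essential for decidability. In *eventual strong detectability* [22], $t$ may depend on the path. In the construction above, omit the first phase and add a self-loop with a fresh label to the new initial state that increments $x$. Eventual strong detectability then fails exactly when the second phase has an infinite run for some budget, that is, exactly when $\mathcal N$ halts. So this notion is undecidable over $B^4$.

For the weak notions, we need to enforce zero tests instead.

**Lemma 5.** Given a zero-machine $G$ with $k$ counters and a marked initial state, one can construct in polynomial time a deterministic, deadlock-free automaton over $B^k$, with every event observable, such that:

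- it is WD exactly when $G$ has an infinite run that is eventually always marked;
- it is WPD exactly when $G$ has a prompt run.

*Proof.* Take two copies $(s,1),(s,2)$ of each control state, and identify them when $s$ is marked. Copy each edge of $G$ into both copies, using the edge as its label. The instructions $\mathrm{put}(l)$, $\mathrm{take}(l)$, and $\mathrm{zero}(l)$ have weights $\mathsf p_l$, $\mathsf t_l$, and $\mathbf1$, respectively.

Add two states $\bot_1,\bot_2$. For each edge $\mathrm{zero}(l)$ leaving $s$, add transitions $(s,h)\to\bot_h$ with the same label and weight $\mathsf t_l\mathsf p_l$, for $h=1,2$. Also add transitions $(s,h)\to\bot_h$ with a fresh label and weight $\mathbf1$. At each $\bot_h$, put a self-loop for every pair of a label and a weight used in the automaton.

As long as a path avoids the new states and describes a run of $G$, its estimate consists of the copies of the current control state. This is because $\mathbf1$ and $\mathsf t_l\mathsf p_l$ are distinguishable at level zero.

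If the path enters some $\bot_h$, or performs a zero instruction at a positive level, both $\bot_1$ and $\bot_2$ enter the estimate. Their self-loops keep them there forever. Thus an estimate is a singleton exactly when the path so far is a run of $G$ ending in a marked state. ∎

**Theorem 6.** For every fixed $C$, WD is ACK-hard when $k$ is part of the input, and WPD is undecidable for every fixed $k\ge3$. Both statements hold for deterministic, deadlock-free automata in which every event is observable.

*Proof.* **WD.** By Fact 5, it is ACK-hard to decide whether a lossy counter machine has a run from $(s_0,0)$ to $(s_1,0)$. Reverse its edges and exchange increments with decrements. This gives a reachability question for a machine whose counters may grow spontaneously.

Replacing decrements by takes, and forbidding spontaneous growth, preserves the answer. Indeed, a take at zero is a spontaneous increase followed by a decrement, and omitting increases only lowers the counters. Appending zero tests shows that control-state reachability in zero-machines is ACK-hard.

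Add a new initial state and a new target state with a self-loop that increments a counter. Mark only these two states, and apply Lemma 5. The automaton is WD exactly when the target is reachable.

**WPD.** Given a Minsky machine $\mathcal N$, build a zero-machine with counters $x,y_1,y_2$. Its only marked state is a new initial state $s_*$, from which a round begins. A round simulates $\mathcal N$ as follows.

| Instruction of $\mathcal N$ | Simulation |
|---|---|
| increment $y$ | $\mathrm{take}(x);\mathrm{put}(y)$ |
| decrement $y$ | $\mathrm{take}(y);\mathrm{put}(x)$ |
| test $y=0$ | $\mathrm{zero}(y)$ |

At the halting state, it executes
$$\begin{aligned}
&(\mathrm{take}(y_2);\mathrm{put}(y_1))^*;\ \mathrm{zero}(y_2);\\
&(\mathrm{take}(x);\mathrm{put}(y_1))^*;\ \mathrm{zero}(x);\\
&(\mathrm{take}(y_1);\mathrm{put}(x))^*;\ \mathrm{zero}(y_1),
\end{aligned}$$
and returns to $s_*$. Every round starts with $y_1=y_2=0$. Between blocks, the sum $x+y_1+y_2$ never decreases. It increases exactly when a take is executed at zero.

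Suppose there is a prompt run, so that all rounds have length at most some $t$. Each counter is zero at some moment in every round, and therefore never exceeds $t$. The sum is thus eventually constant. A round with constant sum contains no take at zero, so it faithfully simulates a halting computation of $\mathcal N$.

Conversely, suppose that $\mathcal N$ halts in $T$ steps. Follow this computation in every round, and run the final loops exactly until their counters are zero. The sum increases only at a simulated increment with $x=0$, after which it equals $y_1+y_2\le T$. Hence the sum never exceeds $T$, and the rounds have bounded length.

By Lemma 5, the resulting automaton over $B^3$ is WPD exactly when $\mathcal N$ halts. Further buffers can be left unused. ∎

## 4 Conclusion

Without left cancellation, an observer must remember part of the accumulated weight. For a finitely generated commutative monoid, this part is finite, and all four notions of detectability are decidable. For buffers it is unbounded, but distinguishability depends monotonically on it. This keeps SD, SPD, and WD decidable for any number of buffers, although they become Ackermann-hard. WPD is undecidable from three buffers on, and this threshold is exact for divergence-free automata.

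Two questions remain open. We have not determined whether WPD is decidable for two buffers in the presence of unobservable cycles. For automata with such cycles, we have also proved only decidability and ACK-hardness of SD and SPD, without a matching upper bound.
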